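\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ren}{\mathsf{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\li}{\lambda_\infty}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Reverse Transportation and Harnack Inequalities at the Spectral Gap Rate for Non-convex Underdamped Langevin}
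\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal exponent in the dimension-free reverse transportation inequality for underdamped Langevin dynamics. Let the potential have a bounded Hessian with eigenvalues in $[m,L]$ outside a ball of radius $R$, and let the friction exceed $\sqrt L-\sqrt m$. For every $\lambda$ below an explicit contraction rate at infinity, the bound
\[
\KL(\delta_zP_t|\delta_{z'}P_t)\le \e^{C(1+R^2)}\,\e^{-2\lambda t}\,|z-z'|^2,\qquad t\ge1,
\]
holds with a dimension-free $C$ if and only if $\lambda$ is at most the $L^2$ spectral gap of the semigroup $P_t$. The R\'enyi divergence of any order $q$ obeys the same bound multiplied by $q$. The condition on the friction cannot be weakened. For large friction we also find the worst-case exponent up to a universal factor. This improves theorems of Habring and Nagler and of Lu, Mattingly and Wang.
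\end{abstract}

\section{Introduction}
For a potential $U:\R^d\to\R$, a friction $\gamma>0$ and a Brownian motion $W$, the underdamped Langevin process $Z_t=(X_t,V_t)$ solves
\begin{equation}\label{eq:uld}
\begin{cases}
\dd X_t=V_t\,\dd t,\\
\dd V_t=\{-\gamma V_t-\nabla U(X_t)\}\,\dd t+\sqrt{2\gamma}\,\dd W_t.
\end{cases}\tag{ULD}
\end{equation}
Let $P_t$ be its semigroup. Suppose that $U$ is $L$-smooth, and $m$-strongly convex outside a ball of radius $R$. For $\gamma^2>2(L+m)^2/m$ and $t$ bounded away from zero, Habring and Nagler \cite{HN} proved the reverse transportation inequality
\begin{equation}\label{eq:HN}
\KL(\delta_zP_t|\delta_{z'}P_t)\le C\e^{-\chi t}|z-z'|\,(\mathcal R\vee|z-z'|).
\end{equation}
Their constants are dimension-free, and $\chi$ is the contraction rate of a reflection coupling.

We replace $\chi$ by the true exponent. Let $\lambda_U$ be the $L^2$ spectral gap of $P_t$. Let $\li$ be the rate at which synchronous coupling contracts outside the ball. It is given in \eqref{eq:linf} and is positive exactly when $\gamma>\sqrt L-\sqrt m$. For $0<\lambda\le\lambda_U$ with $\lambda<\li$, we show that the R\'enyi divergences satisfy
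\begin{equation}\label{eq:intro}
\Ren_q(\delta_zP_t|\delta_{z'}P_t)\le q\,\e^{C(1+R^2)}\,\e^{-2\lambda t}
\Big(\frac{|x-x'|^2}{(t\wedge1)^3}+\frac{|v-v'|^2}{t\wedge1}\Big)
\end{equation}
for all $q\ge1$, $t>0$, $z=(x,v)$ and $z'=(x',v')$, with $C$ independent of $d$, $q$ and $R$. In the metastable situation $\lambda_U<\li$, the exponent $2\lambda_U$ is attained and no larger one is possible, for each individual potential. The dual forms of \eqref{eq:intro} are the log-Harnack inequality and Wang's Harnack inequality of every power, see Section~\ref{sec:harnack}.

The difficulty is that the spectral gap controls only averages under the Gibbs measure. Passing to a fixed starting point costs a factor that grows with $d$ and $|z|$. Reflection couplings avoid this factor, but they use only the parameters $m,L,R$ and so cannot detect the gap of a particular potential.

We get around this with a dichotomy. If the process started at $z$ spends little time near the ball, synchronous coupling contracts at nearly the rate $\li$. Otherwise $\sqrt d$, $|z|$ and $|\nabla U(0)|$ are all $O(1+R)$, and the spectral gap can be used at a dimension-free price. We apply the dichotomy to the nonlinear semigroup $g\mapsto\log P_t\e^g$, which lets us treat all R\'enyi orders at once without losing in the rate.

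\section{Related Work and Contributions}
\paragraph{Underdamped Langevin}
For globally strongly convex potentials, Monmarch\'e \cite{Mon20} identified $\gamma>\sqrt L-\sqrt m$ as the sharp condition for almost sure contraction in a quadratic norm. Our twisted norm is of that kind. Without convexity, contraction was obtained from reflection couplings by Eberle, Guillin and Zimmer \cite{EGZ} and, in $W_1$ with dimension-free constants, by Schuh \cite{Schuh}. Monmarch\'e \cite[Theorem 6]{Mon26} bounds the moments of the synchronous coupling by the worse of a rate at infinity and a Feynman--Kac eigenvalue. This splitting is related to ours, but that eigenvalue need not give decay and the prefactor is not explicit. Explicit lower bounds on $\lambda_U$ are due to Cao, Lu and Wang \cite{CLW}. Lipschitz estimates for $\log P_t\e^g$ and related value functions were proved by controlled reflection couplings in \cite{Conforti,MW}.

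\paragraph{Reverse transportation and Harnack inequalities}
Dimension-free Harnack inequalities originate with Wang \cite{Wang}, and their proof by coupling and change of measure with \cite{ATW}. Guillin and Wang \cite{GW} treated degenerate noise, and the shifted composition method \cite{AC,ACZ} gives decaying constants for convex potentials.

Besides \cite{HN}, two works are closest to ours. Lu, Mattingly and Wang \cite{LMW} turn $W_1$ contraction into a R\'enyi bound that is quadratic in $|z-z'|$. For \eqref{eq:uld}, their Corollary~1.2 and Remark~1.4 cover large friction, a fixed order $q$, bounded $|z-z'|$, and exponents below the $W_1$ rate. Y.~Lu \cite{YLu} obtains a bound that is linear in $q$ for the overdamped dynamics, with a rate given by a uniform log-Sobolev constant. The Gaussian form in which we state our result is the isoperimetric Harnack inequality of Bakry, Gentil and Ledoux \cite{BGL}, known in another context as Gaussian differential privacy \cite{DRS}.

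\paragraph{Contributions}
Theorem~\ref{thm:main} identifies the exponent as twice the spectral gap of the given potential, whenever that gap is below $\li$, and it keeps the prefactor dimension-free. It holds for all pairs of initial points and all R\'enyi orders, an extension asked for in \cite{HN}. The friction threshold drops from order $L/\sqrt m$ to $\sqrt L-\sqrt m$. Proposition~\ref{prop:counter} shows that both this threshold and the bound $\li$ are sharp. Proposition~\ref{prop:kramers} evaluates the best exponent valid for all admissible potentials. Throughout the friction range of \cite{HN} it equals
\[
\frac{\sqrt{mL}}{\gamma}\exp\Big(-\frac{L(L+m)R^2}{2m}\Big)
\]
up to a universal factor, provided $LR^2\ge1$.

\section{Notation and Assumptions}
\paragraph{Notation}
We use $|\cdot|$ for the Euclidean norm and its operator norm, and $\Phi$ for the standard normal distribution function. For $\mu\ll\nu$ and $q>1$ let
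\[
\Ren_q(\mu|\nu)=\frac1{q-1}\log\int\Big(\frac{\dd\mu}{\dd\nu}\Big)^q\dd\nu,
\qquad \Ren_1(\mu|\nu)=\KL(\mu|\nu)=\int\log\frac{\dd\mu}{\dd\nu}\,\dd\mu .
\]
Both are infinite if $\mu\not\ll\nu$. We abbreviate
\[
D_t(z,z')^2=\frac{|x-x'|^2}{(t\wedge1)^3}+\frac{|v-v'|^2}{t\wedge1}.
\]

\begin{assumption}\label{ass}
We have $U\in C^2(\R^d)$, and for some $0<m<L\le K$ and $R\ge0$,
\[
|\nabla^2U(x)|\le K\quad\text{for all }x,\qquad mI\preceq\nabla^2U(x)\preceq LI\quad\text{for }|x|\ge R.
\]
\end{assumption}
The setting of \cite{HN} is $K=L$. The case $m=L$ is covered by decreasing $m$ slightly.

\paragraph{The two rates}
Let $\pi\propto\e^{-U(x)-|v|^2/2}$ be the invariant probability measure, and let $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi)$. The spectral gap is
\[
\lambda_U=-\lim_{t\to\infty}\frac1t\log\sup\{\|P_tf\|_2:\ \pi(f)=0,\ \|f\|_2=1\}.
\]
Thus $\e^{-\lambda_Ut}$ is the spectral radius of $P_t$ on centered functions. The rate at infinity is
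\begin{equation}\label{eq:linf}
\li=\begin{cases}
\dfrac\gamma2-\dfrac{L-m}{2\sqrt{2(L+m)-\gamma^2}}&\text{if }\gamma^2\le L+3m,\\[3mm]
\dfrac\gamma2-\sqrt{\dfrac{\gamma^2}4-m}&\text{if }\gamma^2>L+3m.
\end{cases}
\end{equation}
Always $\li<\gamma/2$, and $\li$ has the same sign as $\gamma-(\sqrt L-\sqrt m)$.

We use two classical identities. With $\Theta f(x,v)=f(x,-v)$, the adjoint of $P_t$ in $L^2(\pi)$ is $\Theta P_t\Theta$. For $f\in C^1_b$, meaning bounded with bounded continuous gradient,
\begin{equation}\label{eq:energy}
\frac{\dd}{\dd t}\|P_tf\|_2^2=-2\gamma\|\nabla_vP_tf\|_2^2 .
\end{equation}

\section{Proof of the main result}
\subsection{Set-up}
Until the end of Section~\ref{sec:harnack}, and in the appendices, Assumption~\ref{ass} holds, $\gamma>\sqrt L-\sqrt m$, and
\[
0<\lambda\le\li-\eps\quad\text{for some }\eps>0 .
\]
Constants $C,C_1,\dots$ depend only on $m,L,K,\gamma,\eps$, and $C$ may change from line to line. They never depend on $d$, $R$ or $U$. We put $R_1=1+R$.

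We compare pairs of transition laws with the pair $\mathcal N(\sigma,1)$, $\mathcal N(0,1)$.
\begin{definition}
A pair $(\mu,\nu)$ of probability measures is \emph{$\sigma$-dominated} if
\[
\Phi^{-1}(\mu(f))\le\Phi^{-1}(\nu(f))+\sigma\qquad\text{for all measurable $f$ with values in $[0,1]$.}
\]
\end{definition}
Let $B$ be a real Brownian motion and $\Gamma_\sigma=\e^{\sigma B_1-\sigma^2/2}$. By Lemma~\ref{lem:convex}, the density $G=\dd\mu/\dd\nu$ of a $\sigma$-dominated pair exists and satisfies
\begin{equation}\label{eq:convex}
\nu(\varphi(G))\le\E\varphi(\Gamma_\sigma)
\end{equation}
for every lower semicontinuous convex $\varphi:[0,\infty)\to(-\infty,\infty]$. In particular,
\begin{equation}\label{eq:moments}
\nu(G^a)\le\e^{a(a-1)\sigma^2/2}\quad(a\notin[0,1]),\qquad \Ren_q(\mu|\nu)\le q\sigma^2/2\quad(q\ge1).
\end{equation}

Define
\[
\beta=\frac\gamma2,\qquad h=\frac{L+m}2,\qquad r=\frac{L-m}2,\qquad k=h-\beta^2,\qquad \alpha=\sqrt{k\vee(r-k)}>0 .
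\]
The two cases in \eqref{eq:linf} are $k\ge r/2$ and $k<r/2$. In both, $\li=\beta-(\alpha^2-k+r)/(2\alpha)$. We equip $\R^{2d}$ with the norm
\[
\|(x,v)\|^2=\alpha^2|x|^2+|v+\beta x|^2,
\]
which is equivalent to the Euclidean norm uniformly in $d$. We write $\|\cdot\|_*$ for the dual norm and $[g]$ for the Lipschitz constant, or \emph{slope}, of $g$ with respect to $\|\cdot\|$. Let $\Gc$ be the set of $C^1$ functions of finite slope, and consider the nonlinear semigroup
\[
S_tg=\log P_t\e^g,\qquad g\in\Gc .
\]

\paragraph{Proof outline}
\begin{enumerate}
\item Slopes larger than a multiple of $R_1$ are contracted by $S_t$ at rate $\lambda$, because the ball then causes only a lower-order error.
\item Smaller slopes decay at rate $\lambda$ by the dichotomy described in the introduction.
\item Domination holds at time one by Girsanov's theorem. A tangent-line argument shows that the domination parameter then decays as fast as slopes do.
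\end{enumerate}

\subsection{Coupling construction}
We need two couplings, both with a common Brownian motion. The first is the plain synchronous one. Let $Z,Z'$ solve \eqref{eq:uld} from $z,z'$, and let $J_t=\partial Z_t/\partial z$.

\begin{lemma}\label{lem:sync}
If $\ddot\xi_t+\gamma\dot\xi_t+H_t\xi_t=u_t$ with symmetric matrices $H_t$, then $\zeta_t=(\xi_t,\dot\xi_t)$ satisfies, for almost every $t$,
\begin{equation}\label{eq:ode}
\frac{\dd}{\dd t}\|\zeta_t\|\le\Big(-\li+\frac{|H_t-hI|-r}{2\alpha}\Big)\|\zeta_t\|+|u_t| .
\end{equation}
This is true for every $\gamma>0$. Moreover, with $\kappa=K/\alpha$, almost surely
\begin{align}
\|J_t\|&\le\exp\Big(-\li t+\kappa\int_0^t\one_{|X_s|<R}\,\dd s\Big),\label{eq:jac}\\
\|Z_t-Z'_t\|&\le\e^{-\li t}\|z-z'\|+4KR/\li .\label{eq:coarse}
\end{align}
\end{lemma}
\begin{proof}
For $p=\dot\xi+\beta\xi$ we have $\dot\xi=p-\beta\xi$ and $\dot p=-\beta p+(\beta^2I-H)\xi+u$. Hence
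\[
\frac12\frac{\dd}{\dd t}\|\zeta\|^2=-\beta\|\zeta\|^2+p\cdot\big((\alpha^2-k)I+hI-H\big)\xi+p\cdot u .
\]
Since $\alpha^2\ge k$ and $|p||\xi|\le\|\zeta\|^2/(2\alpha)$, this proves \eqref{eq:ode}. The choice $H_t=\nabla^2U(X_t)$, $u=0$ gives \eqref{eq:jac}, because $|\nabla^2U-hI|$ is at most $r$ outside the ball and at most $2K$ inside.

For \eqref{eq:coarse}, take $\xi=X-X'$. Let $H_t$ be the average, over the segment from $X'_t$ to $X_t$, of the field that equals $\nabla^2U$ outside the ball and $hI$ inside. Then $|H_t-hI|\le r$. The segment meets the ball in length at most $2R$, so $|\nabla U(X_t)-\nabla U(X'_t)-H_t\xi_t|\le4KR$. Now integrate \eqref{eq:ode}.
\end{proof}

For $g\in\Gc$ and a starting point $z$, define the tilted measure and its entropy by
\begin{equation}\label{eq:tilt}
\frac{\dd\QQ}{\dd\PP}=\e^{g(Z_1)-S_1g(z)},\qquad \Ec(g,z)=\KL(\QQ|\PP)=\E_\QQ[g(Z_1)]-S_1g(z)<\infty .
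\end{equation}
The Jacobian is bounded and $Z_t$ has all exponential moments, so we may differentiate under the expectation. This shows that $S_t$ maps $\Gc$ into itself, and that
\begin{equation}\label{eq:grad}
[S_tg]\le\e^{(\kappa-\li)t}[g],\qquad \|\nabla S_1g(z)\|_*\le[g]\,\E_\QQ\|J_1\| .
\end{equation}

By Gr\"onwall's lemma, adding a Cameron--Martin path $w$ to $W$ moves $Z_s$, $s\le1$, by at most $C\|\dot w\|_{L^2(0,1)}$. Gaussian concentration on Wiener space therefore gives $\E\e^{\psi(Z_s)-\E\psi(Z_s)}\le\e^{C[\psi]^2}$ for Lipschitz $\psi$ (cf.\ \cite{DGW}). Apply this to multiples of $\psi$ and use the Donsker--Varadhan inequality. For $s\le1$ we obtain
\begin{equation}\label{eq:T1}
\operatorname{Var}\psi(Z_s)\le C[\psi]^2,\qquad \E_\QQ\psi(Z_s)-\E\psi(Z_s)\le C[\psi]\sqrt{\Ec(g,z)} .
\end{equation}

The second coupling forces the two paths to meet and is that of \cite{GW}. It gives the following lemma, proved in Appendix~\ref{app:girsanov}.

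\begin{lemma}\label{lem:short}
For $0<t\le1$ and all $z,z'$, the pair $(\delta_{z'}P_t,\delta_zP_t)$ is $CD_t(z,z')$-dominated.
\end{lemma}

\begin{lemma}\label{lem:one}
Let $M(z)=\int\|z-y\|^2\pi(\dd y)$. For $g\in\Gc$, and for $f\in L^2(\pi)$ such that $P_1f$ is differentiable,
\begin{align}
\|\nabla S_1g(z)\|_*&\le C\sqrt{\Ec(g,z)},\label{eq:revlsi}\\
S_1g(z)&\ge\pi(g)-CM(z),\label{eq:lower}\\
\|\nabla P_1f(z)\|_*&\le C\e^{CM(z)}\|f\|_2 .\label{eq:L2grad}
\end{align}
\end{lemma}
\begin{proof}
Let $G=\dd(\delta_{z'}P_1)/\dd(\delta_zP_1)$. By Lemma~\ref{lem:short} it satisfies \eqref{eq:convex} and \eqref{eq:moments} with $\sigma=C\|z-z'\|$. For $a>0$, the inequalities of Jensen and Donsker--Varadhan give
\[
S_1g(z)-S_1g(z')=-\log\E_\QQ G(Z_1)\le\frac1a\E_\QQ\log G(Z_1)^{-a}\le\frac{\Ec(g,z)}a+\frac{(a+1)\sigma^2}2 .
\]
The infimum over $a$ is $\sigma\sqrt{2\Ec(g,z)}+\sigma^2/2$. Letting $z'\to z$ proves \eqref{eq:revlsi}.

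Donsker--Varadhan also gives $P_1g(y)\le S_1g(z)+C\|z-y\|^2$. Integration against $\pi(\dd y)$ proves \eqref{eq:lower}.

Finally, $(\E|\Gamma_\sigma-1|^3)^{1/3}=O(\sigma)$ as $\sigma\to0$. So H\"older's inequality and \eqref{eq:convex} yield $\|\nabla P_1f(z)\|_*\le C(P_1|f|^{3/2}(z))^{2/3}$. H\"older's inequality and \eqref{eq:moments} with $a=4$ yield
\[
\e^{-C\|z-y\|^2}\big(P_1|f|^{3/2}(z)\big)^{4/3}\le P_1(f^2)(y).
\]
Integrate against $\pi(\dd y)$ and apply Jensen's inequality on the left to obtain \eqref{eq:L2grad}.
\end{proof}

\subsection{Contraction for large slopes}
\begin{lemma}\label{lem:large}
There is $C_1\ge1$ such that for all $g\in\Gc$, $z\in\R^{2d}$ and $t\ge0$,
\begin{equation}\label{eq:large}
\sqrt{\Ec(g,z)}\le C_1[g],\qquad [S_tg]\le C_1\Big(\e^{-\li t}[g]+\sqrt{R[g]}\Big).
\end{equation}
Consequently, with $T=\eps^{-1}\log(2C_1)$ and $\ell_0=4C_1^2\e^{2\li T}R_1$,
\begin{equation}\label{eq:step}
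[g]\ge\ell_0\quad\Longrightarrow\quad[S_Tg]\le\e^{-\lambda T}[g].
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $\tilde g\in\Gc$ satisfies $|\tilde g(y)-\tilde g(y')|\le a\|y-y'\|+b$ for all $y,y'$. The function $\psi(y)=\inf_{y'}\{\tilde g(y')+a\|y-y'\|\}$ has $[\psi]\le a$ and $\psi\le\tilde g\le\psi+b$. Let $\QQ$ be the tilt by $\tilde g$. Jensen's inequality and \eqref{eq:T1} give
\[
\Ec(\tilde g,z)\le\E_\QQ\tilde g(Z_1)-\E\tilde g(Z_1)\le b+Ca\sqrt{\Ec(\tilde g,z)},
\]
and hence $\sqrt{\Ec(\tilde g,z)}\le Ca+\sqrt b$. The case $b=0$ is the first claim.

For $t\ge1$ take $\tilde g=S_{t-1}g$. By \eqref{eq:coarse} we may use $a=\e^{-\li(t-1)}[g]$ and $b=4KR[g]/\li$, and \eqref{eq:revlsi} gives the second claim. For $t\le1$ it follows from \eqref{eq:grad}. If $[g]\ge\ell_0$ and $t=T$, each of the two terms in the bound is at most $\frac12\e^{-\lambda T}[g]$.
\end{proof}

\subsection{Contraction for small slopes}
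The definition of $\lambda_U$ gives no control of the prefactor in the $L^2$ decay, since $P_t$ is not self-adjoint. We first show that the velocity flip supplies such control. This symmetry is also central to the spectral analysis in \cite{HHS}.

\begin{lemma}\label{lem:L2}
Let $0<a<\gamma/2$. The following are equivalent:
\begin{enumerate}
\item[(i)] $a\le\lambda_U$;
\item[(ii)] $\sup_{t\ge0}\e^{at}\|P_tf\|_2<\infty$ for every centered $f\in C^1_b$;
\item[(iii)] $\|P_tf\|_2\le\dfrac{\gamma}{\gamma-2a}\,\e^{-at}\|f\|_2$ for all $t\ge0$ and all centered $f\in L^2(\pi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume (ii). Take a centered $f\in C^1_b$ with $\|f\|_2=1$, and set $N(t)=\|P_tf\|_2^2$ and $A=\sup_t\e^{at}\|P_tf\|_2\in[1,\infty)$. By the Gaussian Poincar\'e inequality in $v$, the part of $P_tf$ that is odd in $v$ has norm at most $\|\nabla_vP_tf\|_2$. With \eqref{eq:energy} this gives
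\[
N(t)+\frac{N'(t)}\gamma=\|P_tf\|_2^2-2\|\nabla_vP_tf\|_2^2\le\langle\Theta P_tf,P_tf\rangle=\langle\Theta f,P_{2t}f\rangle\le A\e^{-2at}.
\]
Integrating,
\[
N(t)\le\e^{-\gamma t}+\frac{\gamma A}{\gamma-2a}\big(\e^{-2at}-\e^{-\gamma t}\big)\le\frac{\gamma A}{\gamma-2a}\,\e^{-2at}.
\]
Thus $A^2\le\gamma A/(\gamma-2a)$, and (iii) follows by density. Clearly (iii) implies (i) and (ii). If (i) holds, then (ii), and hence (iii), holds for every $a'\in(0,a)$. Let $a'\uparrow a$.
\end{proof}

Next we show that lingering in a ball restricts the dimension, the starting point and the force.

\begin{lemma}\label{lem:occ}
For each $\eta\in(0,1)$ there is $C_\eta$, depending only on $\eta,m,L,K,\gamma$, such that for all $\rho\ge1$ and all starting points $z$,
\[
\int_0^1\PP(|X_s|<\rho)\,\dd s>\eta\quad\Longrightarrow\quad\sqrt d+|z|+|\nabla U(0)|\le C_\eta\,\rho .
\]
\end{lemma}
\begin{proof}
For any starting point, let $\bar X$ be the solution without noise and $\xi=X-\bar X$. Put $\phi(s)=(1-\e^{-\gamma s})/\gamma\le s$. Then
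\begin{equation}\label{eq:mild}
\xi_s=O_s-\int_0^s\phi(s-u)\big(\nabla U(X_u)-\nabla U(\bar X_u)\big)\dd u,\qquad O_s=\sqrt{2\gamma}\int_0^s\phi(s-u)\,\dd W_u .
\end{equation}
Here $O_s\sim\mathcal N(0,c_s^2I)$, where $c_s>0$ increases with $s$ and does not depend on $d$.

\emph{The dimension.} Let $\tau=\min\{\eta/2,(2K)^{-1/2}\}$. Since $K\tau^2/2\le1/4$, equation \eqref{eq:mild} gives $\sup_{s\le\tau}\|\xi_s\|_{L^2(\PP)}\le\frac43c_\tau\sqrt d$, and then $\|\xi_\tau-O_\tau\|_{L^2(\PP)}\le\frac13c_\tau\sqrt d$. So from every starting point,
\[
\|X_\tau\|_{L^2(\PP)}\ge\|\bar X_\tau+O_\tau\|_{L^2(\PP)}-\tfrac13c_\tau\sqrt d\ge\tfrac23c_\tau\sqrt d .
\]
By hypothesis, $\PP(|X_s|<\rho)>\eta/2$ for some $s\ge\tau$. By the Markov property, there is a starting point from which $\PP(|X_\tau|<\rho)>\eta/2$. We have $\operatorname{Var}|X_\tau|\le C$ by \eqref{eq:T1}, so Chebyshev's inequality gives $\|X_\tau\|_{L^2(\PP)}\le\rho+C/\sqrt\eta$ from that point. Hence $\sqrt d\le C_\eta\rho$.

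\emph{The starting point and the force.} Now start from $z$. Gr\"onwall's lemma in \eqref{eq:mild} gives $\|\xi_s\|_{L^2(\PP)}\le C\sqrt d\le C_\eta\rho$ on $[0,1]$. Choose $\rho'$ to be a large enough multiple of $\rho$, depending on $\eta$, that $|\bar X_s|\ge\rho'$ implies $\PP(|X_s|<\rho)\le\eta/2$. Then $E=\{s\in[0,1]:|\bar X_s|<\rho'\}$ has measure greater than $\eta/2$.

Let $Y=(\bar X,\bar X',\bar X'')$, where primes denote time derivatives. As $\bar X'''=-\gamma\bar X''-\nabla^2U(\bar X)\bar X'$, we have $|Y'|\le C|Y|$. Therefore $C^{-1}|Y_0|\le|Y_s|\le C|Y_0|$ on $[0,1]$.

Split $[0,1]$ into $n$ equal intervals. One of them, say $[b,b+1/n]$, meets $E$ in measure greater than $\eta/(2n)$. It thus contains three points of $E$ at mutual distances at least $\eta/(8n)$. At these points, the second-order Taylor polynomial of $\bar X$ at $b$ has norm at most $\rho'+Cn^{-3}|Y_0|$. Lagrange interpolation, after rescaling the interval to length one, gives
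\[
|\bar X_b|+n^{-1}|\bar X'_b|+n^{-2}|\bar X''_b|\le C\eta^{-2}\big(\rho'+n^{-3}|Y_0|\big).
\]
Hence $|Y_0|\le C\eta^{-2}(n^2\rho'+|Y_0|/n)$. Taking $n=\lceil2C\eta^{-2}\rceil$ yields $|Y_0|\le C_\eta\rho$. This bounds $|z|$ and $|\nabla U(x)|=|\bar X''_0+\gamma v|$, and therefore also $|\nabla U(0)|$.
\end{proof}

\begin{lemma}\label{lem:small}
If $\lambda\le\lambda_U$, then every $g\in\Gc$ with $[g]\le\ell_0$ satisfies $[S_tg]\le\e^{CR_1^2}\e^{-\lambda t}[g]$ for all $t\ge0$.
\end{lemma}
\begin{proof}
We may assume $g(0)=0$ and $U(0)=0$. Put $g_n=S_ng$. By \eqref{eq:large}, $[g_n]\le CR_1$ and $\sqrt{\Ec(g_n,z)}\le CR_1$ for all $n$ and $z$. Fix $n$ and $z$, and let $\QQ$ be the tilt \eqref{eq:tilt} by $g_n$.

Choose $\eta\in(0,1)$ with $1+2\eta(\e^\kappa-1)\le\e^\eps$, and let $\rho=C_2R_1$ with $C_2\ge2$. The function $\psi(x,v)=1\wedge(2-2|x|/\rho)_+$ lies between $\one_{|x|<R}$ and $\one_{|x|<\rho}$, and $[\psi]\le2/(\alpha\rho)$. So by \eqref{eq:T1} we can fix $C_2$, independently of $n$ and $z$, such that
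\begin{equation}\label{eq:untilt}
\QQ(|X_s|<R)\le\PP(|X_s|<\rho)+\eta,\qquad s\le1 .
\end{equation}

\emph{Case 1: $\int_0^1\PP(|X_s|<\rho)\,\dd s\le\eta$.} We have $\e^{\kappa u}\le1+(\e^\kappa-1)u$ for $u\in[0,1]$. Thus \eqref{eq:grad}, \eqref{eq:jac} and \eqref{eq:untilt} give
\[
\|\nabla g_{n+1}(z)\|_*\le\e^{-\li}\big(1+2\eta(\e^\kappa-1)\big)[g_n]\le\e^{-\lambda}[g_n].
\]

\emph{Case 2: the integral exceeds $\eta$.} By Lemma~\ref{lem:occ}, $d+|z|^2+|\nabla U(0)|^2\le CR_1^2$. Integrating the Hessian bounds along rays gives
\[
\tfrac m4|x|^2-CR_1^2\le U(x)\le K|x|^2+CR_1^2\qquad\text{on }\R^d.
\]
With $c=(m\wedge1)/8$, a comparison of Gaussian integrals yields
\[
\int\e^{c|y|^2}\pi(\dd y)\le C^d\e^{CR_1^2}\le\e^{CR_1^2}.
\]
By Jensen's inequality the second moment of $\pi$ is at most $CR_1^2$. Since $[g]\le CR_1$ and $|\e^{g(y)}-1|\le[g]\,\|y\|\,\e^{CR_1\|y\|}$, it follows that
\[
M(z)\le CR_1^2,\qquad\pi(g)\ge-CR_1^2,\qquad\|\e^g-1\|_2\le\e^{CR_1^2}[g].
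\]
Jensen's inequality also gives $\pi(g_n)\ge\pi(P_ng)=\pi(g)$, so $g_{n+1}(z)\ge-CR_1^2$ by \eqref{eq:lower}. Let $f=P_n\e^g-\pi(\e^g)$. As $\gamma-2\lambda\ge2\eps$, Lemma~\ref{lem:L2} shows $\|f\|_2\le C\e^{-\lambda n}\|\e^g-1\|_2$. By \eqref{eq:L2grad},
\[
\|\nabla g_{n+1}(z)\|_*=\e^{-g_{n+1}(z)}\|\nabla P_1f(z)\|_*\le\e^{CR_1^2}\e^{-\lambda n}[g].
\]

Taking the supremum over $z$ in the two cases, we find
\[
\e^{\lambda(n+1)}[g_{n+1}]\le\max\big\{\e^{\lambda n}[g_n],\ \e^{CR_1^2}[g]\big\}.
\]
Induction proves the claim at integer times, and \eqref{eq:grad} covers the times in between.
\end{proof}

\subsection{Putting everything together}
\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\gamma>\sqrt L-\sqrt m$, and let $0<\lambda\le\li-\eps$ with $\eps>0$. There is $C$, depending only on $m,L,K,\gamma,\eps$, such that the following holds.
\begin{enumerate}
\item[(i)] If $\lambda\le\lambda_U$, then for all $t>0$ and $z,z'\in\R^{2d}$ the pair $(\delta_zP_t,\delta_{z'}P_t)$ is $\sigma_t(z,z')$-dominated, where
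\[
\sigma_t(z,z')^2=\e^{C(1+R^2)}\,\e^{-2\lambda t}\,D_t(z,z')^2 .
\]
In particular, for every $q\ge1$,
\[
\Ren_q(\delta_zP_t|\delta_{z'}P_t)\le\frac q2\,\sigma_t(z,z')^2 .
\]
\item[(ii)] Conversely, if for some finite $A$ we have
\[
\KL(\delta_zP_t|\delta_{z'}P_t)\le A\e^{-2\lambda t}(1+|z-z'|^2)\qquad\text{for all $t\ge1$ and $z,z'$,}
\]
then $\lambda\le\lambda_U$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We first show that for all $g\in\Gc$ and $t\ge0$,
\begin{equation}\label{eq:slope}
[S_tg]\le\e^{CR_1^2}\e^{-\lambda t}[g].
\end{equation}
Let $j\ge0$ be the first integer with $[S_{jT}g]\le\ell_0$. By \eqref{eq:step}, $j$ is finite and $[S_{iT}g]\le\e^{-\lambda iT}[g]$ for all $i\le j$. Together with \eqref{eq:grad} this proves \eqref{eq:slope} for $t\le jT$. For $t\ge jT$, apply Lemma~\ref{lem:small} to $S_{jT}g$.

For $t\le1$ the theorem follows from Lemma~\ref{lem:short}, so let $t>1$. Take $f\in C^1_b$ with values in a compact subset of $(0,1)$. The function $\Ic=\Phi'\circ\Phi^{-1}$ is positive and concave on $(0,1)$, and $\Ic'$ vanishes only at $1/2$. Lemma~\ref{lem:short} says that $[\Phi^{-1}\circ P_1f]\le C$, that is,
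\[
\|\nabla P_1f\|_*\le C\,\Ic(P_1f).
\]
For $u\in(0,1)\setminus\{1/2\}$ consider the tangent
\[
F=\Ic(u)+\Ic'(u)(P_1f-u)\ \ge\ \Ic(P_1f)>0 .
\]
Then $\log F\in\Gc$ and $[\log F]\le C|\Ic'(u)|$. Apply \eqref{eq:slope} to $\log F$ at time $t-1$. Since $P_{t-1}F=\Ic(u)+\Ic'(u)(P_tf-u)$, dividing by $|\Ic'(u)|$ gives
\[
\|\nabla P_tf(z)\|_*\le\e^{CR_1^2}\e^{-\lambda t}\big(\Ic(u)+\Ic'(u)(P_tf(z)-u)\big).
\]
For fixed $z$ let $u\to P_tf(z)$. We obtain $[\Phi^{-1}\circ P_tf]\le\e^{CR_1^2}\e^{-\lambda t}$, which is the required inequality for this $f$. It extends to every measurable $f$ with values in $[0,1]$ by approximation in $L^1(\delta_zP_t+\delta_{z'}P_t)$. The R\'enyi bound is \eqref{eq:moments}.

(ii) For centered $f\in C^1_b$, Pinsker's inequality gives $|P_tf(z)-P_tf(z')|^2\le2\|f\|_\infty^2\KL(\delta_zP_t|\delta_{z'}P_t)$. Integration against $\pi\otimes\pi$ shows that $\e^{\lambda t}\|P_tf\|_2$ is bounded. Since $\lambda<\gamma/2$, Lemma~\ref{lem:L2} gives $\lambda\le\lambda_U$.
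\end{proof}

\begin{remark}
If $\lambda_U\le\li/2$, we may take $\lambda=\lambda_U$ with $C$ depending only on $m,L,K,\gamma$. The friction condition does not involve $K$ or $R$. For example, if $\nabla^2U$ tends to a positive multiple of the identity at infinity, every $\gamma>0$ is covered by taking $R$ large.
\end{remark}

\subsection{Harnack inequalities}\label{sec:harnack}
\begin{corollary}
In the setting of Theorem~\ref{thm:main}(i), for all bounded measurable $f>0$, all $p>1$ and all $t>0$,
\begin{align*}
P_t\log f(z)&\le\log P_tf(z')+\tfrac12\sigma_t(z,z')^2,\\
(P_tf(z))^p&\le P_t(f^p)(z')\,\exp\Big(\frac{p}{2(p-1)}\,\sigma_t(z,z')^2\Big).
\end{align*}
Moreover, $\KL(\mu P_t|\nu P_t)\le\e^{C(1+R^2)}\e^{-2\lambda t}W_2(\mu,\nu)^2$ for $t\ge1$ and all initial laws $\mu,\nu$.
\end{corollary}
\begin{proof}
The first bound follows from the case $q=1$ and the Donsker--Varadhan inequality. The second follows from H\"older's inequality and \eqref{eq:moments} with $a=p/(p-1)$. For the third, integrate the case $q=1$ against a coupling of $\mu$ and $\nu$, and use joint convexity of $\KL$.
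\end{proof}

\subsection{Sharpness of the friction condition}
The obstruction in \cite{Mon20} concerns contraction in a fixed quadratic norm. That alone does not exclude a reverse transportation inequality with a large prefactor. To exclude it, we let a distant coordinate rotate the Hessian felt by another one, which produces parametric resonance.

\begin{proposition}\label{prop:counter}
Let $0<m<L$, let $\gamma>0$ be arbitrary, and let $\lambda>\li$ be real. There are a smooth $U$ on $\R^4$ with $mI\preceq\nabla^2U\preceq LI$ everywhere and $c>0$ such that
\begin{equation}\label{eq:counter}
\sup_{|z-z'|=1}\KL(\delta_zP_t|\delta_{z'}P_t)\ge c\,\Big(\int_0^t\e^{2\lambda s}\,\dd s\Big)^{-1},\qquad t>0 .
\end{equation}
\end{proposition}
For $\gamma<\sqrt L-\sqrt m$ we can choose $\lambda<0$, and then the left side does not tend to zero. For $\gamma=\sqrt L-\sqrt m$, no positive exponent works for all admissible potentials, even in the weaker inequality \eqref{eq:HN}. For larger $\gamma$, no exponent above $2\li$ does.

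\begin{proof}
Constants in this proof may depend on $m,L,\gamma,\lambda$.

\emph{Linear systems.} Consider \eqref{eq:uld} with $\nabla U(X_t)$ replaced by $H_tX_t$, where $H_t$ is deterministic. Suppose that, for some $\lambda'\le\lambda$, the propagator of the noiseless equation from time $s$ to time $t$ has norm at most $C\e^{-\lambda'(t-s)}$. Suppose also that this equation has a solution with $|\zeta_t|=\e^{-\lambda't}$. The laws at time $t$ started from $\zeta_0$ and from $0$ are Gaussian. Their means differ by $\zeta_t$, and their common covariance is at most $C\int_0^t\e^{-2\lambda'(t-s)}\dd s$. So their KL divergence is at least the right side of \eqref{eq:counter}. If $\gamma^2>L+3m$, this applies to $U=m|x|^2/2$ with $\lambda'=\li$, and we are done.

Let now $\gamma^2\le L+3m$, so that $\alpha^2=k\ge r/2$. Choose $r'\in(0,r)$ so close to $r$ that, with $a=r'/(2\sqrt k)$, we have $\lambda':=\beta-a\le\lambda$. Put $\omega=\sqrt{k-a^2}>0$ and $b=-2a(a+i\omega)$, so that $|b|=r'$. On $\mathbb C\cong\R^2$ define the symmetric maps
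\[
H_t\xi=h\xi+b\,\e^{2i\omega t}\,\overline\xi ,\qquad |H_t-hI|=r' .
\]
The propagator bound follows from \eqref{eq:ode}. The function $\xi_t=\e^{(-\lambda'+i\omega)t}$ solves the noiseless equation, because $\e^{2i\omega t}\overline{\xi_t}=\xi_t$ and $(a+i\omega)^2+k+b=0$. A real multiple of $(\xi_t,\dot\xi_t)$ serves as $\zeta_t$.

\emph{A potential that realizes $H_t$.} Write positions as $(x,y)\in\mathbb C^2$, and let $l(y)=\frac12\log(1+|y|^2)$. Take a smooth $\vartheta:\R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For $\delta\in(0,1)$ set
\[
A(x,y)=b\,\e^{-2i\omega l(y)/\beta}\,\vartheta\big(\delta\log|x|-\delta l(y)\big),\qquad
U=\frac h2(|x|^2+|y|^2)+\frac12\operatorname{Re}\big(\overline A\,x^2\big).
\]
The cutoff equals $1$ near $x=0$, so $U$ is smooth. On the support of $A$ we have $|x|\le\e^{-1/\delta}\e^{l(y)}\le\delta\e^{l(y)}$. Since $|\nabla^jl|\le C\e^{-jl}$, this gives $|\nabla^jA|\le C\delta|x|^{-j}$ for $j=1,2$. Hence $|\nabla^2U-hI|\le r'+C\delta\le r$ if $\delta$ is small.

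Let $\rho_n\to\infty$ be positive numbers with $\e^{-2i\omega(\log\rho_n)/\beta}=1$. Without noise, $x\equiv0$ and $y^n_s=\rho_n\e^{(-\beta+i\sqrt k)s}$ solve \eqref{eq:uld}. Start the noisy process with the initial data of $y^n$ in the second component, and with $\zeta_0$ or $0$ in the first. Fix $t$ and a Brownian path. By Gr\"onwall's lemma, on $[0,t]$ the process stays within a distance of this noiseless solution that is bounded uniformly in $n$. Along the process, therefore, $x$ stays bounded and $l(y)=\log\rho_n-\beta s+o(1)$. So for large $n$ the cutoff equals $1$ near the path, and $A\to b\e^{2i\omega s}$ uniformly in $s\le t$.

It follows that the first component converges almost surely to the linear system with matrices $H_s$. Data processing and weak lower semicontinuity of $\KL$ give \eqref{eq:counter}.
\end{proof}

\subsection{The worst-case exponent}
Let $\gamma>\sqrt L-\sqrt m$ and put $\lambda_*=\li\wedge\inf_U\lambda_U$, where the infimum runs over all dimensions and all potentials satisfying Assumption~\ref{ass} with the given $m,L,K,R$. By Theorem~\ref{thm:main} and Proposition~\ref{prop:counter}, $2\lambda_*$ is the supremum of the exponents for which \eqref{eq:intro}, or \eqref{eq:HN}, holds on the whole class.

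\begin{proposition}\label{prop:kramers}
Assume $KR^2\ge1$, and set $\Delta=K(K+m)R^2/(2m)$ and $\Lambda=\sqrt{mK}\,\e^{-\Delta}$. With a universal $c>0$,
\[
\li\wedge\frac{c\,\gamma\Lambda}{\gamma^2+K}\ \le\ \lambda_*\ \le\ \frac{36\,\Lambda}\gamma .
\]
In particular, for $\gamma\ge2\sqrt K$ we have $\lambda_*\asymp\Lambda/\gamma$ with universal constants.
\end{proposition}
Since $R$ can always be enlarged, this shows that $\lambda_*>0$ in all cases.

\begin{proof}
Here $\lesssim$ hides universal constants. Note that $\Lambda\le m$, because $\e^\Delta\ge\e^{K/(2m)}\ge\sqrt{K/m}$. With $s_*=(K+m)R/m$, let $U_*$ be the even $C^1$ double well
\[
U_*(s)=-\tfrac K2s^2\quad(0\le s\le R),\qquad U_*(s)=-\Delta+\tfrac m2(s-s_*)^2\quad(s\ge R).
\]

\emph{Lower bound.} We first prove a Poincar\'e inequality for $\e^{-U}$ by the coupling method of \cite{CW,Eberle}. A segment meets the ball in length at most $2R$, so
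\[
(\nabla U(x)-\nabla U(y))\cdot(x-y)\ge2|x-y|\,U_*'(|x-y|/2).
\]
Couple two copies of $\dd X=-\nabla U(X)\dd t+\sqrt2\,\dd W$ by reflection until they meet. Half their distance then satisfies $\dd s_t\le-U_*'(s_t)\dd t+\sqrt2\,\dd B_t$. Define
\[
\psi(s)=1+\sqrt m\,(s-s_*)_+,\qquad \phi(0)=0,\qquad\phi'(s)=\e^{U_*(s)}\int_s^\infty\psi\,\e^{-U_*},
\]
so that $\phi''-U_*'\phi'=-\psi$. For $s\ge s_*$, a Gaussian tail estimate gives $1\le\sqrt m\,\phi'(s)\le3$. Since $R\e^{KR^2/2}\le R\e^{\Delta-mR^2/2}\le\e^\Delta/\sqrt m$, we have $\int_0^\infty\psi\e^{-U_*}\lesssim\e^\Delta/\sqrt m$. By convexity, $U_*(s)\le-KR(s-R)/2$ on $[R,s_*]$, so $\int_0^{s_*}\e^{U_*}\lesssim K^{-1/2}$. Altogether
\[
\phi(s)\lesssim\Lambda^{-1}+m^{-1/2}(s-s_*)_+\le\Lambda^{-1}\psi(s).
\]
It\^o's formula now gives $\E\phi(s_t)\le\e^{-c_0\Lambda t}\phi(s_0)$ with a universal $c_0\in(0,1)$. As $\phi'$ is bounded above and away from zero, the overdamped semigroup shrinks Lipschitz constants at rate $c_0\Lambda$. It is self-adjoint, so the probability measure proportional to $\e^{-U}$ satisfies $\varrho\operatorname{Var}f\le\int|\nabla f|^2$ with $\varrho=c_0\Lambda\le K$.

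We now use \cite[Theorem 1]{CLW}. It applies to $U\in C^2$ with this Poincar\'e inequality, with $|\nabla^2U|$ bounded by a multiple of $1+|\nabla U|$, with $\nabla^2U\succeq-KI$, and with $H^1(\e^{-U})$ compactly embedded in $L^2(\e^{-U})$. All of these hold here. It gives
\[
\lambda_U\gtrsim\frac{\gamma\varrho}{(\sqrt\varrho+\sqrt K+\gamma)^2}\gtrsim\frac{\gamma\Lambda}{\gamma^2+K}.
\]

\emph{Upper bound.} Let $U$ be admissible, and let $f=f(x)\in C^1_b$ be centered with $\|f\|_2=1$. Using the adjoint semigroup and Gaussian integration by parts,
\[
\frac{\dd}{\dd t}\langle f,P_tf\rangle=-\langle v\cdot\nabla f,P_tf\rangle=-\langle\nabla f,\nabla_vP_tf\rangle .
\]
By \eqref{eq:energy} and Cauchy--Schwarz, $1-\langle f,P_tf\rangle\le\|\nabla f\|_2\sqrt{t/(2\gamma)}$. Lemma~\ref{lem:L2} with $a=\lambda_*/2\le\gamma/4$ gives $\langle f,P_tf\rangle\le1/2$ at $t=a^{-1}\log4$. Hence $\lambda_*\le6\|\nabla f\|_2^2/\gamma$.

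In dimension one, take an odd $f\in C^1_b$ with $f=1$ on $[K^{-1/2},\infty)$ and $|f'|\le2\sqrt K$. Then
\[
\int_0^\infty (f')^2\e^{-U_*}\le4\sqrt{\e K},\qquad\int_0^\infty f^2\e^{-U_*}\ge\int_{s_*}^\infty\e^{-U_*}\ge\frac{5\e^\Delta}{4\sqrt m},
\]
so the Rayleigh quotient of $f$ is at most $6\Lambda$. Interpolating $U_*''$ linearly on $R-1/n\le|s|\le R$ produces even admissible potentials $U_n\ge U_*$ that converge pointwise to $U_*$. Their Rayleigh quotients converge by dominated convergence, and so $\lambda_*\le36\Lambda/\gamma$.

Finally, if $\gamma\ge2\sqrt K$, then \eqref{eq:linf} gives $\li\ge m/\gamma\ge\Lambda/\gamma$.
\end{proof}

\begin{remark}
The friction condition of \cite{HN} implies $\gamma^2>8L=8K$, so the last assertion covers their whole range. In that range, any $W_1$ contraction rate valid on the class is at most $\li$, as the potential $m|x|^2/2$ shows. By Lemma~\ref{lem:L2} it is also at most $\lambda_U$ for every admissible $U$. Hence the exponents that \cite{HN} and \cite{LMW} derive from such a rate are at most $\lambda_*$, which is half of the optimal value.
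\end{remark}

\section{Conclusion, limitations and future work}
Above the sharp friction threshold $\sqrt L-\sqrt m$, two transition laws of \eqref{eq:uld} are at least as hard to distinguish as two unit Gaussians whose means approach each other exponentially fast. The rate of approach is the spectral gap whenever the gap is below $\li$, and the prefactor is dimension-free.

\paragraph{Limitations and future work}
If $\lambda_U\ge\li$, we obtain every exponent below $2\li$, but a particular potential may do better. We have tracked how the prefactor depends on $R$, but not how it depends on $m,L,K,\gamma,\eps$. The dichotomy uses that the non-convexity is confined to a ball, as is also assumed in \cite{HN}. It does not cover potentials that are convex only in the sense of large separations $|x-y|$.

\appendix
\section{The application of Girsanov's theorem}\label{app:girsanov}
We use the elementary identity
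\begin{equation}\label{eq:NP}
\Phi(u+\sigma)-a\Phi(u)=\E\big[(\Gamma_\sigma-a)\one_{B_1>-u}\big]\le\E(\Gamma_\sigma-a)_+,\qquad u\in\R,\ a\ge0 .
\end{equation}
The inequality is an equality when $a=\e^{-\sigma u-\sigma^2/2}$.

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Let $\xi$ be the cubic polynomial with $(\xi_0,\dot\xi_0)=z'-z$ and $\xi_t=\dot\xi_t=0$. On $[0,t]$, its $j$-th derivative is bounded by $Ct^{-j}(|x-x'|+t|v-v'|)$ for $j=0,1,2$. The process $Z^{\mathrm{aux}}_s=Z_s+(\xi_s,\dot\xi_s)$ starts at $z'$ and ends at $Z_t$. It solves \eqref{eq:uld} with $\dd W_s$ replaced by $\dd W_s+w_s\dd s$, where
\[
\sqrt{2\gamma}\,w_s=\ddot\xi_s+\gamma\dot\xi_s+\nabla U(X_s+\xi_s)-\nabla U(X_s).
\]
Since $t\le1$, we have the deterministic bound $\int_0^t|w_s|^2\dd s\le\sigma^2$ with $\sigma=CD_t(z,z')$. So Novikov's condition holds, and Girsanov's theorem gives
\[
P_tf(z')=\E[\mathcal Mf(Z_t)],\qquad\mathcal M=\exp\Big(-\int_0^tw_s\cdot\dd W_s-\frac12\int_0^t|w_s|^2\dd s\Big).
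\]
By the Dambis--Dubins--Schwarz theorem, $\mathcal M=\e^{B_\tau-\tau/2}$ for a Brownian motion $B$ and a stopping time $\tau\le\sigma^2$. For $a\ge0$ the process $(\e^{B_s-s/2}-a)_+$ is a submartingale. Thus, for $f$ with values in $[0,1]$, optional stopping gives
\[
P_tf(z')-aP_tf(z)\le\E(\mathcal M-a)_+\le\E(\Gamma_\sigma-a)_+ .
\]
If $P_tf(z)=\Phi(u)$ with $u$ finite, the equality case of \eqref{eq:NP} yields $P_tf(z')\le\Phi(u+\sigma)$. If $P_tf(z)=0$, then $P_tf(z')=0$. If $P_tf(z)=1$, there is nothing to prove.
\end{proof}

\section{Helper Results}
The following is a case of Blackwell's comparison theorem \cite{Blackwell}, see also \cite{DRS}.
\begin{lemma}\label{lem:convex}
If $(\mu,\nu)$ is $\sigma$-dominated, then $\mu\ll\nu$ and $G=\dd\mu/\dd\nu$ satisfies \eqref{eq:convex}.
\end{lemma}
\begin{proof}
If $\nu(f)=0$, then $\mu(f)=0$, which gives absolute continuity. For $a\ge0$, domination with $f=\one_{G>a}$ and \eqref{eq:NP} give
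\[
\nu((G-a)_+)=\mu(f)-a\nu(f)\le\sup_{u\in\R}\{\Phi(u+\sigma)-a\Phi(u)\}\le\E(\Gamma_\sigma-a)_+ .
\]
Also $\nu(G)=\E\Gamma_\sigma=1$. A maximum of finitely many affine functions on $[0,\infty)$ is an affine function plus a nonnegative combination of functions $(\cdot-a)_+$, so it satisfies \eqref{eq:convex}. Every lower semicontinuous convex $\varphi$ is an increasing limit of such maxima, and monotone convergence finishes the proof.
\end{proof}

\end{document}
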